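# Sharp Asymmetry Bounds for the Constrained Quadratic Dynamic Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted sum of strictly concave quadratic rewards is maximized over sequences lying in a closed convex set. For each discount factor and each $p\ge3$, the greatest lower bound on the asymmetry of the cross term $B$ needed for an optimal cycle of period $p$ is found in closed form. A symmetric $B$ permits only periods one and two, while an arbitrarily small asymmetry permits chaos on a polytope in four dimensions. For homogeneous rewards on a cone, the stability test of Sutherland, Wolkowicz, and Zeidan has an exact extension when $B$ is symmetric. If a single entry of $B$, not assumed small, breaks the symmetry, then stability under nonnegativity constraints is undecidable for every rational discount factor.

**Key Words.** Dynamic programming, state constraints, optimal cycles, chaos, undecidability.

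## 1. Introduction

Quadratic rewards give one of the few classes of dynamic programs which can be solved explicitly. Sutherland, Wolkowicz, and Zeidan (Ref. 1) found the optimal rule under two assumptions: the state is unconstrained, and the matrix $B$ which couples consecutive states is symmetric. Their rule has real eigenvalues, so it has no cycle of period greater than two, and its stability is settled by a single inequality. This paper determines how far these two conclusions extend. Both survive under suitable convex constraints. The first then tolerates, for each period, an amount of asymmetry which we calculate exactly. The second cannot be replaced by any algorithm once one entry of $B$ is out of place.

The role of symmetry in local stability was studied in Ref. 2. That symmetry forces period two is a familiar principle for threshold networks and related iterations (Refs. 3-4), and Ref. 5 uses a similar idea for optimal growth. The contribution here is the sharp quantitative form. Its nearest counterpart is the exact restriction on the discount factor for period three with one state variable (Refs. 6-7). Our lower bound uses a multiplier of Zames-Falb type (Ref. 8), and the matching examples are roots-of-unity cycles, as used for the heavy-ball method in Ref. 9. The chaotic example combines the idea of driving a symmetric network by a clock (Ref. 10) with that of a snap-back repeller (Ref. 11).

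Stability is known to be undecidable for saturated linear systems (Ref. 12). Löfberg (Ref. 13) recently proved the same for model predictive control, where the feedback comes from a finite-horizon program. The trajectories constructed here are exactly optimal over an infinite horizon, for a prescribed discount factor, and their matrix $B$ differs in only one entry from a case having an explicit test.

Section 2 states the results, and Section 3 gives the optimality conditions. Cycles are treated in Section 4, and other bounded solutions in Section 5. Section 6 represents piecewise linear recurrences as optimal rules, and Section 7 applies this to stability.

## 2. Constrained Dynamic Programming Problem

Fix $0<\delta<1$, put $\sigma=\delta^{1/2}$, and let $\Omega\subset\mathbb R^n$ be nonempty, closed, and convex. Given $x_0\in\Omega$, the problem is to maximize

$$f(\tilde x)=\sum_{t=0}^\infty\delta^t r(x_t,x_{t+1})\tag{1}$$

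over the sequences $\tilde x=\{x_t\}$ in $\Omega$, where

$$r(x,y)=\tfrac12x'Ax+x'By+\tfrac12y'Cy+D'x+E'y,\qquad G=\begin{bmatrix}A&B\\B'&C\end{bmatrix}.\tag{2}$$

The matrix $G$ is always symmetric and negative definite, but $B$ need not be symmetric. By Lemma 3.1, the optimal sequence is unique and obeys a continuous rule $x_{t+1}=h(x_t)$.

Write $|x|$ for the Euclidean norm and $\rho$ for the spectral radius, and let

$$Q=-(\delta A+C),\qquad K=\tfrac12(B-B'),\qquad \|x\|=(x'Qx)^{1/2}.\tag{3}$$

The asymmetry of the problem is defined to be

$$\kappa=\rho(Q^{-1}K)=\max\{x'Ky:\|x\|=\|y\|=1\}.\tag{4}$$

It is unaffected by changes of coordinates and by rescaling $r$. It is the skew analogue of the number $\rho(M)$, with $M=-Q^{-1}B$, which governs stability in Ref. 1. Finally, let

$$k(\theta)=\frac{(1+\sigma\cos\theta)\sin\theta}{1+\delta+2\sigma\cos\theta},\qquad \theta_p=\begin{cases}\pi/p,&p\text{ odd},\\2\pi/p,&p\text{ even}.\end{cases}\tag{5}$$

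**Theorem 2.1.** Let $p\ge3$.

(i) If some optimal sequence has least period $p$, then $\kappa\ge k(\theta_p)$.

(ii) For every $\epsilon>0$, some problem with $\kappa<k(\theta_p)+\epsilon$ has such a sequence. The set $\Omega$ can be a regular polygon if $p$ is odd, and a polytope in $\mathbb R^3$ if $p$ is even. In either case, it can instead be the orthant $\mathbb R^p_+$.

For example, the threshold for period three is $\sqrt3(2+\sigma)/[4(1+\sigma+\delta)]$. The next result shows that a small asymmetry slows the two-step motion of every bounded solution, but does not exclude chaos.

**Theorem 2.2.** (i) For every bounded optimal sequence and every $c\in\mathbb R^n$, as $T\to\infty$,

$$\sum_{t=2}^T\|x_t-x_{t-2}\|^2\le4(1+\sigma)^2\kappa^2\sum_{t=2}^T\|x_t-c\|^2+O(1).\tag{6}$$

The factor $4(1+\sigma)^2$ cannot be reduced. In particular, if $B=B'$, then each limit point $x$ of a bounded optimal sequence satisfies $h(h(x))=x$.

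(ii) For every $\epsilon>0$, there is a problem on a polytope in $\mathbb R^4$, with $\kappa<\epsilon$ and only two nonzero entries in $B-B'$, whose rule $h$ has positive topological entropy.

Now suppose that $D=E=0$ and that $\Omega$ is a cone, so that the origin is a steady state. The problem is called stable if every optimal sequence tends to the origin. Define

$$\mu=\max\{x'By:x,y\in\Omega,\ \|x\|\le1,\ \|y\|\le1\}.\tag{7}$$

This is a cone-constrained singular value; see Ref. 14 for its computation. For rational $\delta$, let $\mathcal P_\delta$ be the class of problems with rational coefficients and $D=E=0$ such that:

(a) $\Omega$ is defined by requiring certain coordinates to be nonnegative;

(b) $B$ is a zero-one matrix which becomes symmetric when one entry is set to zero.

**Theorem 2.3.** (i) Let $D=E=0$, let $\Omega$ be a closed convex cone, and let $B=B'$. Then

$$\|h(x)\|\le\lambda\|x\|,\qquad\lambda=2\mu/[1+(1-4\delta\mu^2)^{1/2}].$$

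If $\mu>0$, some optimal sequence has $\|x_t\|=\lambda^t$ for all $t$. Hence, the problem is stable if and only if $\mu<1/(1+\delta)$.

(ii) For each rational $\delta$, no algorithm decides stability in $\mathcal P_\delta$. The same holds for rational problems with $D=E=0$, $\Omega=\mathbb R^n_+$, and $B-B'$ of rank two.

For $\Omega=\mathbb R^n$, we have $\mu=\rho(M)$ in (i), and the test is that of Ref. 1, Lemma 5.3. Each theorem is proved after the lemmas on which it depends.

## 3. Conditions for Optimality

Let $X$ be the Hilbert space of sequences with $\sum\delta^t|x_t|^2<\infty$. For a given sequence, put

$$g_t=B'x_{t-1}-Qx_t+\delta Bx_{t+1}+\delta D+E,\qquad t\ge1.\tag{8}$$

**Lemma 3.1.** The optimal sequence exists, is unique, belongs to $X$, and obeys a continuous rule $h$. A feasible sequence in $X$ is optimal if and only if

$$g_t'(y-x_t)\le0,\qquad\text{for all }y\in\Omega,\ t\ge1.\tag{9}$$

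**Proof.** Since $G$ is negative definite, $f=-\infty$ outside $X$. On $X$, it is a continuous, strongly concave quadratic function of $(x_1,x_2,\ldots)$, whose linear part is affine in $x_0$. Its maximizer is therefore the projection, in an equivalent inner product, of an affine function of $x_0$ onto a fixed nonempty closed convex set. This gives existence, uniqueness, and continuity. Tails of optimal sequences are optimal, which gives the rule.

The gradient of $f$ with respect to $x_t$ is $\delta^{t-1}g_t$, so (9) is necessary. It is sufficient because concavity gives $f(\tilde y)-f(\tilde x)\le\sum_{t\ge1}\delta^{t-1}g_t'(y_t-x_t)$ for $\tilde y\in X$ with $y_0=x_0$. □

**Lemma 3.2.** Every nonzero complex vector $u$ satisfies $2\sigma|u^*Bu|<u^*Qu$. Conversely, every real matrix $B$ of Euclidean operator norm less than $1/(2\sigma)$ occurs in a reward with $Q=I$.

**Proof.** For the first claim, evaluate the Hermitian form of $G$ at $(\sigma u,\zeta u)$, for all $|\zeta|=1$. For the second, take $A=-I/(2\delta)$ and $C=-I/2$, and use $|x|^2/(2\delta)+|y|^2/2\ge|x||y|/\sigma$. □

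## 4. Optimal Cycles

For $z=e^{i\theta}$, with $0<\theta<\pi$, and for complex $\beta$, let

$$\gamma(z,\beta)=\bar z\bar\beta+\delta z\beta-1.$$

Since $1-z^2=-2iz\sin\theta$, we have

$$\operatorname{Re}[(1-z^2)\gamma]=2\sin\theta\,\{\operatorname{Re}[i\beta(1-\delta z^2)]-\sin\theta\}.\tag{10}$$

Let $\Sigma_\theta$ be the set of $\beta$ with $|\beta|\le1/(2\sigma)$ for which (10) is nonnegative.

**Lemma 4.1.** The set $\Sigma_\theta$ is a circular segment with nonempty interior and corners

$$\beta_\pm=\pm\frac1{2\sigma}\,\frac{1\pm\sigma\bar z}{1\pm\sigma z},\qquad \operatorname{Im}\beta_+=-k(\theta),\quad\operatorname{Im}\beta_-=-k(\pi-\theta).$$

If $\theta_p\le\theta\le\pi-\theta_p$, then $|\operatorname{Im}\beta|\ge k(\theta_p)$ on $\Sigma_\theta$.

**Proof.** Both points $\beta_\pm$ have modulus $1/(2\sigma)$, and

$$i\beta_\pm(1-\delta z^2)=\sin\theta\pm i(1-\delta)/(2\sigma).$$

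Thus, they are the two distinct ends of the chord on which (10) vanishes. Their imaginary parts follow by direct calculation.

The origin is not in $\Sigma_\theta$, so this set is the convex hull of the shorter arc from $\beta_+$ to $\beta_-$. That arc lies in the lower half-plane, and $-\operatorname{Im}\beta$ attains its minimum on it at an end. Finally,

$$\frac{k(\theta)}{\sin\theta}=\frac12+\frac{1-\delta}{2(1+\delta+2\sigma\cos\theta)}$$

is increasing on $(0,\pi)$, and $\sin\theta\ge\sin\theta_p$ on the given interval. Hence, both $k(\theta)$ and $k(\pi-\theta)$ are at least $k(\theta_p)$. □

The examples are obtained by choosing $\beta$ near a corner.

**Lemma 4.2.** Let $p\ge3$ and $\epsilon>0$. There are a reward with $D=E=0$, $Q=I$, $\kappa<k(\theta_p)+\epsilon$, and a sequence $\{v_t\}$ of least period $p$, whose vectors (8) satisfy

$$g_t'(v_s-v_t)<0,\qquad\text{whenever }s\not\equiv t\pmod p.\tag{11}$$

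Also, $g_t'v_t$ is independent of $t$. For odd $p$, the space is $\mathbb R^2=\mathbb C$ and $v_t=(-e^{i\theta_p})^t$. For even $p$, it is $\mathbb R^3$.

**Proof.** Let $z=e^{i\theta_p}$. Then

$$\operatorname{Im}(z\beta_+)=\frac{(1-\delta)\sin\theta_p}{2\sigma|1+\sigma z|^2}>0.$$

So, there is an interior point $\beta$ of $\Sigma_{\theta_p}$ with $\operatorname{Im}(z\beta)>0$ and $|\operatorname{Im}\beta|<k(\theta_p)+\epsilon$. For $\gamma=\gamma(z,\beta)$, we have $\operatorname{Re}[(1-z^2)\gamma]>0$ and $\operatorname{Im}\gamma=-(1-\delta)\operatorname{Im}(z\beta)<0$. Consequently,

$$\operatorname{Re}[(1-\bar z^2)\gamma]=\operatorname{Re}[(1-z^2)\gamma]-2\sin(2\theta_p)\operatorname{Im}\gamma>0.$$

The powers of $z^2$ are the vertices of a regular polygon, or of a segment if $p=4$, in which $z^2$ and $\bar z^2$ are adjacent to $1$. Each $1-z^{2j}$ is therefore a nonnegative combination of $1-z^2$ and $1-\bar z^2$, and

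$$\operatorname{Re}[(1-z^{2j})\gamma]>0,\qquad\text{whenever }z^{2j}\ne1.\tag{12}$$

Let $B$ be multiplication by $-\beta$, and apply Lemma 3.2. Then $\kappa=|\operatorname{Im}\beta|$. For $v_t=(-z)^t$, we obtain

$$g_t=\gamma v_t,\qquad g_t'v_t=\operatorname{Re}\gamma,\qquad g_t'(v_t-v_{t-j})=\operatorname{Re}[(1-(-z)^j)\gamma].$$

If $p$ is odd, then $-z$ has order $p$ and every residue modulo $p$ has an even representative. Thus, (12) gives (11).

If $p$ is even, append a third coordinate $c(-1)^t$ to $v_t$ and a diagonal entry $-b$ to $B$, where $1/(1+\delta)<b<1/(2\sigma)$. The least period is now $p$, and $\kappa$ is unchanged. The constant $((1+\delta)b-1)c^2>0$ is added to $g_t'v_t$. Twice this constant is added to $g_t'(v_t-v_{t-j})$ for odd $j$, and nothing is added for even $j$. Hence, (11) holds for large $c$. □

**Proof of Theorem 2.1.** (i) Write the sequence as $x_t=\sum_z z^tu_z$, summed over the $p$th roots of unity. For $u_z\ne0$, let

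$$a_z=u_z^*Qu_z,\qquad\beta_z=u_z^*Bu_z/a_z.$$

Then $|\beta_z|<1/(2\sigma)$ by Lemma 3.2, and $|\operatorname{Im}\beta_z|=|u_z^*Ku_z|/a_z\le\kappa$. Take $y=x_{t-2}$ in (9), and average over a period. Parseval's identity gives

$$0\le\frac1p\sum_tg_t'(x_t-x_{t-2})=\sum_{z:\,u_z\ne0}a_z\operatorname{Re}[(1-z^2)\gamma(z,\beta_z)].$$

The terms with $z=\pm1$ vanish, and conjugate roots give equal terms. Since the least period exceeds two, some nonreal $z$ has $u_z\ne0$. Thus, there is a root $z=e^{i\theta}$, with $0<\theta<\pi$, such that $\beta_z\in\Sigma_\theta$. Every such root has $\theta_p\le\theta\le\pi-\theta_p$, so Lemma 4.1 applies.

(ii) Let $\Omega$ be the convex hull of the points $v_t$ in Lemma 4.2. Then (11) implies (9).

To obtain an example on the orthant, let $V$ have columns $v_1,\ldots,v_p$, put $\nu=g_t'v_t$, and use the reward

$$r(Vx,Vy)-\tfrac12\alpha(|x|^2+|y|^2)+((1+\delta)\alpha-\nu)\sum_sy_s,$$

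with $\alpha>0$. It is strictly concave. Its matrices (3) are $V'QV+(1+\delta)\alpha I$ and $V'KV$, so its asymmetry is no larger than before. Along the cycle of unit vectors $e_t$, the new vector (8) has $t$th component zero. Its other components are $g_t'(v_s-v_t)+(1+\delta)\alpha$, which are negative for small $\alpha$. Hence, (9) holds. □

Without constraints, (9) forces $\gamma(z,\beta_z)=0$ for $z\ne1$, and so $z\beta_z=1/(1+\delta)$. A cycle then requires $\kappa\ge\sin\theta_p/(1+\delta)$, which exceeds $k(\theta_p)$ unless $p=4$. The constraints therefore lower the threshold for every other period.

## 5. Bounded and Chaotic Solutions

We first construct irregular solutions for a symmetric reward with periodically varying constraints. A cycle from Lemma 4.2 will then take the place of the time variable.

**Lemma 5.1.** Let $1/(1+\delta)<b<1/(2\sigma)$. For all large $p$, there are polytopes $\Omega_t\subset\mathbb R^2$, with $\Omega_{t+p}=\Omega_t$, having the following property. For every sequence of signs $s_0,s_1,\ldots$, there are points $y_t=(\xi_t,\eta_t)\in\Omega_t$ such that $s_j\eta_{jp}\ge1/2$ for all $j$, and

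$$m_t'(y-y_t)\le0\quad(y\in\Omega_t,\ t\ge1),\qquad m_t=b(y_{t-1}+\delta y_{t+1})-y_t.\tag{13}$$

**Proof.** With indices taken modulo $p$, begin with the unbounded sets

$$\Omega_0=\{|\eta|\le1+\xi\},\qquad\Omega_{-1}=\{\xi=-1\},\qquad\Omega_{-2}=\{\xi=\eta\},$$

and $\Omega_t=\{\eta=0\}$ otherwise. Let $\ell_{jp}$ be the line $s_j\eta=1+\xi$, and let $\ell_t=\Omega_t$ at all other times. Consecutive lines are never perpendicular. So, the condition $m_t\perp\ell_t$ determines $y_{t-1}\in\ell_{t-1}$ as an affine function of $y_t$ and $y_{t+1}$.

Put $\zeta_j=(\xi_{jp+1},\xi_{jp+2})$. Five backward steps give $(\xi_{jp-4},\xi_{jp-3})=\Psi_{s_j}(\zeta_j)$, where the two affine maps $\Psi_\pm$ do not depend on $p$. The remaining steps of the period take place on the horizontal axis. Therefore,

$$\zeta_{j-1}=T^{p-5}\Psi_{s_j}(\zeta_j),\qquad T=\begin{bmatrix}1/b&-\delta\\1&0\end{bmatrix}.\tag{14}$$

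The eigenvalues of $T$ solve $\tau^2-\tau/b+\delta=0$. By the choice of $b$, both lie in $(0,1)$.

If $\zeta_j=0$, then $y_{jp}=(0,s_j)$ and the first component of $m_{jp}$ is $-b$. Choose a closed ball $U$ about the origin such that, for $\zeta_j\in U$, this component remains negative and $s_j\eta_{jp}\ge1/2$. Then $y_{jp}\in\Omega_0$, and $m_{jp}$ is a positive multiple of the outer normal $(-1,s_j)$. Thus, (13) holds at time $jp$. At the other times, it holds with equality.

For large $p$, both maps in (14) send $U$ into itself. By compactness, (14) has a solution $\zeta_0,\zeta_1,\ldots$ in $U$ for every sequence of signs. The resulting points $y_t$ are uniformly bounded, so each $\Omega_t$ may be intersected with a fixed large square. □

**Proof of Theorem 2.2.** (i) A translation leaves $G$ unchanged, so let $c=0$. Put $d_t=x_t-x_{t-2}$ and $H=(B+B')/2$. By (9), and since $x_{t+1}=x_{t-1}+d_{t+1}$,

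$$x_t'Qd_t\le(1+\delta)x_{t-1}'Hd_t+(1-\delta)x_{t-1}'Kd_t+\delta d_t'Bd_{t+1}+(\delta D+E)'d_t.$$

Sum over $2\le t\le T$. The first and last terms on the right telescope, and the left side becomes $\frac12\sum\|d_t\|^2+O(1)$. Evaluating the form of $G$ at $(\sigma d_t,d_{t+1})$ and summing gives

$$2\sigma\sum d_t'Bd_{t+1}\le\sum\|d_t\|^2+O(1).$$

After division by $(1-\sigma)/2$, it follows that

$$\begin{aligned}\sum\|d_t\|^2&\le2(1+\sigma)\kappa\sum\|x_{t-1}\|\,\|d_t\|+O(1)\\&\le\tfrac12\sum\|d_t\|^2+2(1+\sigma)^2\kappa^2\sum\|x_t\|^2+O(1).\end{aligned}$$

This proves (6). If $\kappa=0$, then $d_t\to0$, and the claim about limit points follows from the continuity of $h$.

The odd cycles of Lemma 4.2 have $\|v_t\|=1$ and $\|v_t-v_{t-2}\|=2\sin\theta_p$, with $\kappa$ arbitrarily close to $k(\theta_p)$. Since $\sin\theta/k(\theta)\to1+\sigma$ as $\theta\to0$, the factor in (6) is sharp.

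(ii) Take an odd $p$ so large that Lemma 5.1 applies and Lemma 4.2 gives a planar cycle with $\kappa<\epsilon$. Append the diagonal block $bI$ of order two to its matrix $B$, keeping $Q=I$. Let $\Omega$ be the convex hull of the $p$ sets $\{v_t\}\times\alpha\Omega_t$, where $\alpha>0$.

For $x_t=(v_t,\alpha y_t)$, the left side of (9), at a point $(v_s,\alpha y)$ with $y\in\Omega_s$, equals

$$g_t'(v_s-v_t)+\alpha^2m_t'(y-y_t),$$

where $g_t$ belongs to the planar cycle. This is nonpositive by (13) if $s\equiv t$. Otherwise, it is negative by (11) for small $\alpha$, uniformly in the signs. So, all these sequences are optimal. Two of them which differ in the sign $s_j$ are at distance at least $\alpha$ at time $jp$. Hence, the entropy of $h$ is at least $(\log2)/p$. □

## 6. Piecewise Linear Recurrences

Call a function $F:\mathbb R^d\to\mathbb R$ admissible if it is built from its variables by rational linear combinations and absolute values. Maxima and minima are then also available.

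The next lemma uses the telescoping device of Boldrin and Montrucchio (Ref. 15). Only one asymmetric entry is needed, because a symmetric tridiagonal system with one input is a shift register in its controllable canonical coordinates.

**Lemma 6.1.** Let $\delta$ be rational. From an admissible $F$, one can compute an integer $L$, a problem in $\mathcal P_\delta$, and a linear map $u$ with the following properties. Along every optimal sequence, $u(x_t)=(w_{t-1},\ldots,w_{t-dL})$ for $t\ge1$, where

$$w_t=F(w_{t-dL},\ldots,w_{t-2L},w_{t-L}),\qquad t\ge1.\tag{15}$$

Every solution of (15) arises in this way, and $u(x_t)=0$ implies $x_t=0$ for $t\ge1$.

**Proof.** Write the evaluation of $F(a)$ as

$$s_j=|l_j(a,s_1,\ldots,s_{j-1})|\quad(1\le j\le m),\qquad F(a)=l_{m+1}(a,s),$$

with rational linear forms $l_j$. Choose a rational $c>0$ such that $l_j^2\le c(|a|^2+\sum_{i<j}s_i^2)$ for all real $a,s$ and all $j$. Put $\omega_{m+1}=1$, $\omega_j=1+c\sum_{i>j}\omega_i$, and $c_1=c\sum_{j\le m+1}\omega_j$. Then, for all real $a,s$,

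$$\sum_{j\le m}\omega_j(s_j^2-l_j^2)\ge l_{m+1}^2+|s|^2-c_1|a|^2.\tag{16}$$

Fix a rational $\tau$ with $1<\tau<1/\delta$. Choose $L$ so large that $\eta=c_1\tau^{-L}$ satisfies

$$c_2=1-\eta-\tau(\delta+\eta)>0.$$

Let $N=dL$. The state is $x=(q,v,z^+,z^-)\in\mathbb R^N\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, and $\Omega$ is defined by $z^\pm\ge0$. Let $P$ be the $N\times N$ matrix with ones next to the diagonal and zeros elsewhere. Put $u_i(x)=e_N'P^{N-i}q$ for $0\le i\le N$. For $i\ge1$, the row $e_N'P^{N-i}$ has its first nonzero entry, equal to one, in position $i$. Hence, $u=(u_1,\ldots,u_N)$ is an invertible function of $q$, and the relation $q(y)=Pq(x)+v(x)e_1$ is equivalent to

$$u_1(y)=u_0(x)+v(x),\qquad u_i(y)=u_{i-1}(x)\quad(i\ge2).\tag{17}$$

Set $a=(u_{dL},\ldots,u_L)$ and $s=z^++z^-$, so that each $l_j$ is a linear form in $x$. Define

$$W=\sum_{j\le m}(z_j^+-z_j^--l_j)^2+(u_0+v-l_{m+1})^2,$$

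$$Z=4\sum_{j\le m}\omega_jz_j^+z_j^-,\qquad\Phi=\sum_{i=1}^N\tau^iu_i^2,$$

and define the reward by

$$\begin{aligned}-2r(x,y)={}&|q(y)-Pq(x)-v(x)e_1|^2+W(x)+W(y)\\&+\epsilon[Z(x)+Z(y)+\Phi(x)-\delta\Phi(y)].\end{aligned}\tag{18}$$

The cross term of $r$ is $q(x)'Pq(y)+v(x)q_1(y)$, so $B$ has the required form.

To check strict concavity, consider the subspace on which the first line of (18) vanishes, with no sign restrictions. There, $Z$ equals the left side of (16), and $|a|^2\le\tau^{-L}\Phi$, at both $x$ and $y$. Also, (17) gives $\Phi(y)\le\tau(l_{m+1}(x)^2+\Phi(x))$. The bracket in (18) is therefore at least

$$|s(x)|^2+|s(y)|^2+c_2(l_{m+1}(x)^2+\Phi(x)).$$

If this vanishes, then $q(x)=0$ and $s(x)=0$, so $W(x)=0$ gives $x=0$. Then $q(y)=0$, and likewise $y=0$. Thus, the bracket is positive definite on the null space of the positive-semidefinite first line. It follows that (18) is positive definite for all small $\epsilon>0$. A rational $\epsilon$ can be found by trial.

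For a feasible sequence in $X$, the terms in $\Phi$ telescope in (1), and all other terms of (18) are nonnegative. Apart from those depending only on $x_0$, these terms vanish exactly when (17) holds at every step and $W(x_t)=Z(x_t)=0$ for $t\ge1$. On $\Omega$, the equations $W=Z=0$ say that $z_j^\pm$ are the positive and negative parts of $l_j$, and that $u_0+v=F(a)$. They determine $x$ from $u$, with $x=0$ when $u=0$. So, exactly one sequence from $x_0$ makes these terms vanish, and it obeys (15).

Along this sequence, for $t\ge1$ and some $c_3>0$,

$$c_3|x_t|^2\le-2r(x_t,x_{t+1})=\epsilon(\Phi(x_t)-\delta\Phi(x_{t+1})).$$

Multiplying by $\delta^t$ and summing shows that it belongs to $X$. It is therefore optimal. Since $q(x_0)$ and $v(x_0)$ are free, (17) shows that $u(x_1)$ is arbitrary. □

A Turing machine is called immortal if it runs forever from some state and some infinite tape, with arbitrary contents. Hooper's theorem (Ref. 16) states that no algorithm decides whether a given machine is immortal. The next lemma adapts the use made of this theorem in Ref. 12 to homogeneous scalar recurrences. The coding of the tape is standard (Ref. 17).

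**Lemma 6.2.** From a Turing machine, one can compute an admissible $F:\mathbb R^8\to\mathbb R$ with the following property. If the machine is immortal, then $w_t=F(w_{t-8},\ldots,w_{t-1})$ has a solution with $1\le w_t\le3$ for all $t$. Otherwise, every solution is eventually zero.

**Proof.** We may assume that the machine has an instruction. Identify its states with distinct rationals in $[0,1]$ and its symbols with $0,\ldots,m-1$. The maps $\phi_a(x)=(2a+x)/(2m)$ send $[0,1]$ onto disjoint intervals. Suppose that, in state $q$ and reading $b$, the machine writes $\hat b$ and enters state $\hat q$. For each symbol $a$ and for $x,y\in[0,1]$, put

$$\psi(q,\phi_ax,\phi_by)=\begin{cases}(\hat q,\phi_{\hat b}\phi_ax,y),&\text{for a move to the right},\\(\hat q,x,\phi_a\phi_{\hat b}y),&\text{for a move to the left}.\end{cases}$$

Thus, $\psi$ maps finitely many disjoint closed boxes into $[0,1]^3$, and it is affine on each.

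Coding a half-tape $a_1a_2\cdots$ by $\lim_j\phi_{a_1}\cdots\phi_{a_j}(0)$ turns an infinite run into an infinite orbit of $\psi$. Conversely, decode $\phi_ax$ as the symbol $a$ followed by the decoding of $x$, and decode a point in none of the intervals as $00\cdots$. This turns an infinite orbit into an infinite run. So, the machine is immortal exactly when $\psi$ has an infinite orbit.

For $\xi\in[0,1]^3$, let $\chi(\xi)=(3,1+\xi_1,1+\xi_2,1+\xi_3)$. For each box $i$ and each $j=0,1,2,3$, let $\Pi_{ij}\subset\mathbb R^7$ be the following polytope. Its vectors consist of $3-j$ numbers in $[1,2]$, then $\chi(\xi)$ for some $\xi$ in box $i$, and then the first $j$ entries of $\chi(\psi\xi)$. Let $\Gamma_{ij}$ be the cone generated by $\Pi_{ij}$. In a nonzero vector of this cone, the first maximal entry is in position $4-j$. Hence, the vector determines $j$, the scale, $\xi$, and $i$, and distinct cones meet only at the origin.

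Let $l_{ij}$ be a rational linear form which equals entry $j+1$ of $\chi(\psi\xi)$ on $\Pi_{ij}$. Let $\Delta_{ij}\ge0$ be the sum of the violations of a finite set of rational homogeneous inequalities defining $\Gamma_{ij}$. Put

$$\Delta=\min_{i,j}\Delta_{ij},\qquad F_0=\max_{i,j}(l_{ij}-\Lambda\Delta_{ij}).$$

Each $\Delta_{ij}$ has a positive minimum on each of the other polytopes. So, linear programming yields a rational $\Lambda$ such that $F_0=l_{ij}$ on every $\Gamma_{ij}$. With $Y_t=(w_{t-7},\ldots,w_{t-1})$, define the recurrence by

$$\begin{aligned}e_t&=\Delta(Y_t)+|w_{t-1}-F_0(Y_{t-1})|,\\w_t&=\max\{0,\min\{3w_{t-1},F_0(Y_t)-4e_t\}\}.\end{aligned}\tag{19}$$

If $\xi$ has an infinite orbit, the concatenation $\chi(\xi),\chi(\psi\xi),\ldots$ has $e_t=0$ and solves (19).

Conversely, take a solution which is not eventually zero. A zero is followed only by zeros, so all the generated terms are positive. Then $w_t\le3w_{t-1}$, which gives $e_t=O(3^t)$. Also, $w_t\le F_0(Y_t)-4e_t$, which gives $e_{t+1}\ge4e_t$. Hence, $e_t=0$ for all $t$. Thus, each $Y_t$ is a nonzero vector of some $\Gamma_{ij}$, and $w_t=l_{ij}(Y_t)$. If $j<3$, then $Y_{t+1}\in\Gamma_{i,j+1}$, with the same $\xi$. If $j=3$, then $Y_{t+1}$ is a positive multiple of $(1+\xi_1,1+\xi_2,1+\xi_3,\chi(\psi\xi))$, so $\psi\xi$ must lie in a box. This produces an infinite orbit. □

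## 7. Stability of the Steady State

**Proof of Theorem 2.3.** (i) Since $B=B'$, Lemma 3.2 gives $0\le\mu\le\rho(M)<1/(2\sigma)$. Thus, $0\le\lambda<1/\sigma$ and $\mu=\lambda/(1+\delta\lambda^2)$.

Let $a_t=\|x_t\|$ along an optimal sequence. Taking $y=0$ and $y=2x_t$ in (9) gives $g_t'x_t=0$, so that $a_t\le\mu(a_{t-1}+\delta a_{t+1})$. Equivalently,

$$a_t-\lambda a_{t-1}\le\delta\lambda(a_{t+1}-\lambda a_t).$$

By iteration, $a_t-\lambda a_{t-1}\le(\delta\lambda)^ja_{t+j}$ for every $j$. The right side tends to zero, since $\delta\lambda<\sigma$ and the sequence is in $X$. This proves the bound on $h$.

If $\mu>0$, let $\xi,\eta$ attain the maximum in (7), so that $\|\xi\|=\|\eta\|=1$. For $y\in\Omega$ and $\alpha\ge0$, we have $\xi'B(\eta+\alpha y)\le\mu\|\eta+\alpha y\|$. Differentiation at $\alpha=0$ gives

$$(B\xi-\mu Q\eta)'y\le0,$$

with equality for $y=\eta$. Since $B=B'$, the same holds with $\xi$ and $\eta$ interchanged. Let $x_t=\lambda^t\xi$ for even $t$, and $x_t=\lambda^t\eta$ for odd $t$. For odd $t$,

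$$g_t=\lambda^t\mu^{-1}(B\xi-\mu Q\eta),$$

and similarly for even $t$. This sequence is in $X$ and satisfies (9), so it is optimal. Finally, $\lambda/(1+\delta\lambda^2)$ is increasing on $[0,1/\sigma]$. Hence, $\lambda<1$ exactly when $\mu<1/(1+\delta)$.

(ii) Apply Lemma 6.1 to the function of Lemma 6.2. A solution of (15) consists of $L$ interleaved solutions of (19). If the machine is immortal, some optimal sequence does not tend to zero. Otherwise, every optimal sequence reaches zero in finitely many steps. Hooper's theorem proves the first claim.

For the orthant, replace each unrestricted coordinate $\xi$ by $\xi^+-\xi^-$, with $\xi^\pm\ge0$, and subtract $\alpha\xi^+\xi^-$ from the reward for each of its two arguments. Since $4\xi^+\xi^-=(\xi^++\xi^-)^2-\xi^2$, the new reward is strictly concave for small rational $\alpha>0$. From time one onward, its optimal sequences are the old ones, with these coordinates split into positive and negative parts. The substitution is a surjective linear map, so $B-B'$ still has rank two. □

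The problems in Theorem 2.3(ii) have the least possible nonzero rank of $B-B'$, but their asymmetry $\kappa$ has not been made small. Whether stability remains undecidable under an arbitrarily small bound on $\kappa$ is left open.

## References

1. SUTHERLAND, W. R. S., WOLKOWICZ, H., and ZEIDAN, V., *An Explicit Linear Solution for the Quadratic Dynamic Programming Problem*, Journal of Optimization Theory and Applications, Vol. 58, No. 2, 1988.
2. MAGILL, M. J. P., and SCHEINKMAN, J. A., *Stability of Regular Equilibria and the Correspondence Principle for Symmetric Variational Problems*, International Economic Review, Vol. 20, pp. 297-315, 1979.
3. GOLES, E., and OLIVOS, J., *Periodic Behaviour of Generalized Threshold Functions*, Discrete Mathematics, Vol. 30, pp. 187-189, 1980.
4. POLJAK, S., and TURZÍK, D., *On an Application of Convexity to Discrete Systems*, Discrete Applied Mathematics, Vol. 13, pp. 27-32, 1986.
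5. BOLDRIN, M., and MONTRUCCHIO, L., *Acyclicity and Stability of Intertemporal Optimization Models*, International Economic Review, Vol. 29, pp. 137-146, 1988.
6. MITRA, T., *An Exact Discount Factor Restriction for Period-Three Cycles in Dynamic Optimization Models*, Journal of Economic Theory, Vol. 69, pp. 281-305, 1996.
7. NISHIMURA, K., and YANO, M., *On the Least Upper Bound of Discount Factors That Are Compatible with Optimal Period-Three Cycles*, Journal of Economic Theory, Vol. 69, pp. 306-333, 1996.
8. ZAMES, G., and FALB, P. L., *Stability Conditions for Systems with Monotone and Slope-Restricted Nonlinearities*, SIAM Journal on Control, Vol. 6, pp. 89-108, 1968.
9. GOUJAUD, B., TAYLOR, A., and DIEULEVEUT, A., *Provable Non-Accelerations of the Heavy-Ball Method*, arXiv:2307.11291, 2023.
10. ŠÍMA, J., ORPONEN, P., and ANTTI-POIKA, T., *On the Computational Complexity of Binary and Analog Symmetric Hopfield Nets*, Neural Computation, Vol. 12, pp. 2965-2989, 2000.
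11. MAROTTO, F. R., *Snap-Back Repellers Imply Chaos in* $\mathbb R^n$, Journal of Mathematical Analysis and Applications, Vol. 63, pp. 199-223, 1978.
12. BLONDEL, V. D., BOURNEZ, O., KOIRAN, P., and TSITSIKLIS, J. N., *The Stability of Saturated Linear Dynamical Systems Is Undecidable*, Journal of Computer and System Sciences, Vol. 62, pp. 442-462, 2001.
13. LÖFBERG, J., *The Global Asymptotic Stability Problem for Linear MPC Is Undecidable*, arXiv:2609.09930, 2026.
14. BARBARINO, G., GILLIS, N., and SOSSA, D., *Computing the Least Cone-Constrained Singular Value of Matrices*, arXiv:2504.04069, 2025.
15. BOLDRIN, M., and MONTRUCCHIO, L., *On the Indeterminacy of Capital Accumulation Paths*, Journal of Economic Theory, Vol. 40, pp. 26-39, 1986.
16. HOOPER, P. K., *The Undecidability of the Turing Machine Immortality Problem*, Journal of Symbolic Logic, Vol. 31, pp. 219-234, 1966.
17. MOORE, C., *Unpredictability and Undecidability in Dynamical Systems*, Physical Review Letters, Vol. 64, pp. 2354-2357, 1990.
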